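\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem*{remark}{Remark}

\newcommand{\bA}{\boldsymbol{A}}\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bG}{\boldsymbol{G}}\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bL}{\boldsymbol{L}}\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bO}{\boldsymbol{O}}\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bR}{\boldsymbol{R}}\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bT}{\boldsymbol{T}}\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
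\newcommand{\bOmega}{\boldsymbol{\Omega}}\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\E}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\diag}{\operatorname{diag}}
\newcommand{\TV}{\mathrm{TV}}\newcommand{\bt}{{\bar\tau}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\title{Graph Estimation for Heavy-tailed Matrix-variate Data\\ with a Minimax Number of Subjects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how many independent $p\times q$ matrices are needed to recover a sparse row-wise graph under a separable covariance. Shin, Lim and Park proved exact recovery for Gaussian data, assuming incoherence, bounded eigenvalues of both covariance factors, and $n\gtrsim\log p$ subjects. We remove the incoherence condition and every condition on the column covariance, and we replace normality by a moment bound of any order $\nu>2$ on independent latent entries. Let $\kappa$ be the smallest nonzero absolute partial correlation, $\tau=\nu/(\nu-2)$ and $m=\min(q,np)$. For a well-conditioned row covariance and bounded degree, the two conditions
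$$
nm\,\kappa^{\max(2,\tau)}\gtrsim\log p,\qquad n\log(1+m\kappa^{\tau})\gtrsim\log\min(p,q)
$$
characterize the minimax number of subjects up to a constant factor. In particular, for fixed $\kappa$, a bounded number of subjects with $q\asymp\log p$ columns is enough, even if the third moments are infinite. The estimator takes medians over blocks of columns in a basis selected from the data. It runs in polynomial time when $n\gtrsim\log p$, and may require an exhaustive search otherwise.

\vskip0.4cm
\noindent{\bf Keywords:} Graphical model; Kronecker product; support recovery; heavy tails; median of means; minimax lower bound.
\end{abstract}

\section{Introduction}

In neuroimaging and genomics, each subject often contributes a matrix, with $p$ sensors or genes in the rows and $q$ time points or tissues in the columns. The number of subjects $n$ is small, so most of the information on the network among the rows must come from the columns. The columns are dependent in an unknown way, and the measurements frequently have heavy tails. This paper asks how many subjects are needed when both difficulties are present.

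The standard model takes the covariance of the vectorized data to be $\bV\otimes\bU$ and defines the row-wise graph by the support of $\bU^{-1}$. For Gaussian data, \citet{LT12} and \citet{YL12} proposed penalized likelihood estimators, whose convergence analysis was revisited by \citet{SK25}. \citet{Zhou14} obtained norm bounds that apply even to one observation. \citet{Lyu20} treated entrywise errors for tensors under irrepresentability, \citet{CL19} studied multiple testing of edges, and \citet{KP26} estimated all partial correlations jointly. These works assume well-conditioned factors. Without sparsity or conditioning assumptions, \citet{FORW} showed that the effective sample size for $\bU$ is $n\min(q,np)$ up to logarithms; see also \citet{HC26}.

Our starting point is Theorem 1 of \citet{SLP25}. It states that lasso neighborhood selection makes no false inclusions, and makes no false exclusions when the edges are of order at least $\sqrt{\log p/(nq)}$. The theorem assumes normality, incoherence, bounded degree, and bounded eigenvalues of $\bU$ and $\bV$, together with
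\begin{equation}\label{eq:old}
n\gtrsim\log p,\qquad nq\gtrsim(\log p)^{3/2}.
\end{equation}
Its authors note that fixed $n$ is not covered, and they suggest an extension to the sub-Gaussian version of the independent-entries model of \citet{LP18}.

Several methods go beyond normality. \citet{NL13} use ranks in a Gaussian copula model, and \citet{Liu25} use spatial signs in an elliptical model. Under moment conditions, \citet{LP18} estimate sparse covariance factors, and \citet{ZSK23} estimate bandable factors by truncation when the logarithm of the dimension is at most of order $n$. For vector data, \citet{ABFL18} combine robust pilot estimators, including the median of means, with $\ell_1$ methods. Such pilot estimators do not carry over directly to a few matrices. A median over subjects has too few terms to control all $p$ rows. A median over columns fails because one large latent entry can spread over every observed column.

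We solve this problem for the independent-entries model with a moment bound of any order $\nu>2$ and an arbitrary unknown $\bV$. Theorem~\ref{thm:upper} gives conditions for exact recovery, and Theorem~\ref{thm:lower} shows that they are necessary up to constants. The main idea is to select a column basis in which two groups of subjects have comparable block norms in every row. The selected basis need not be close to the true one, which may not be identifiable. We prove that it nevertheless works for new subjects, with an error bound that depends on $p$ only through the log-cardinality of the search space (Lemma~\ref{lem:transfer}). This is why the second condition in the abstract involves $\min(p,q)$ and not $p$.

Section~\ref{sec:method} describes the model and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Appendix.

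We use the following notation. Let $[p]=\{1,\dots,p\}$, with $p\ge2$ throughout, and let $e_a$ be the $a$-th unit vector. Matrices are in bold. Their spectral, Frobenius and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$, and $\circ$ is the entrywise product. The matrix $\bW_I$ consists of the columns of $\bW$ indexed by $I$. The total variation distance is denoted by $\TV$.

\section{Method}\label{sec:method}

\subsection{Model and graph structure}

We observe
\begin{equation}\label{eq:model}
\bX^{(i)}=\bM+\bA\bZ^{(i)}\bB^\top\in\R^{p\times q},\qquad i\in[n].
\end{equation}
The mean $\bM$ and the invertible square matrices $\bA,\bB$ are unknown. The $\bZ^{(i)}$ are i.i.d.\ copies of a matrix $\bZ$ whose entries are independent, with mean zero and variance one. Different entries may have different distributions. The covariance of $\mathrm{vec}(\bX^{(i)})$ is $\bV\otimes\bU$, where $\bU=\bA\bA^\top$ and $\bV=\bB\bB^\top$. Gaussian entries give the matrix normal model.

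With $\bOmega=\bU^{-1}=(\omega_{ab})$, the partial correlations and the edge set are
$$
\rho_{ab}=-\frac{\omega_{ab}}{\sqrt{\omega_{aa}\omega_{bb}}},\qquad E_U=\{(a,b):a\ne b,\ \omega_{ab}\ne0\}.
$$
For Gaussian data this is the conditional independence graph. In general it is the partial correlation graph. The column-wise graph is handled by transposition.

We consider two settings, each with its own effective number of columns $m$:
\begin{itemize}
\item[(V1)] $\bV$ is arbitrary, and $m=\min(q,np)$.
\item[(V2)] $\|\bV\|_2\le\Lambda\tr(\bV)/q$ for a known constant $\Lambda$, and $m=q$.
\end{itemize}
For a moment order $\nu>2$, define
$$
\tau=\frac{\nu}{\nu-2},\qquad \bt=\max(2,\tau),\qquad
\ell(r,\epsilon)=\min\{r\epsilon^{\bt},\ \log(1+r\epsilon^{\tau})\}.
$$

\subsection{Block medians in a selected basis}\label{sec:cov}

We first replace the data by the differences $(\bX^{(2i-1)}-\bX^{(2i)})/\sqrt2$. These follow \eqref{eq:model} with $\bM=\boldsymbol0$ and symmetric latent entries, and we continue to call them subjects.

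The following routine estimates $\bU/u_{11}$. It uses an accuracy $\epsilon\in(0,1/10]$, constants $R,c_0,C_1,C_2$, and
$$
\phi=1/25,\qquad h=\lceil C_1\epsilon^{-\bt}\rceil,\qquad n_1=\lfloor n/(16R)\rfloor .
$$
Its input is $R$ disjoint batches, each made of four parts of $n_1$ subjects. Steps 1 and 2 are run separately in each batch.

\paragraph{Step 1 (whitening).}
Let $m_1=\min(q,\lfloor c_0n_1p\rfloor)$, and let $\bX_*^{(i)}$ be the first $m_1$ columns of $\bX^{(i)}$. Compute $\bS=\sum_i\bX_*^{(i)\top}\bX_*^{(i)}$ from the first part. For the other parts, set $\bY^{(i)}=\bX_*^{(i)}\bS^{-1/2}$. In setting (V2) with $q>np$, skip this step and set $m_1=q$ and $\bY^{(i)}=\bX^{(i)}$.

\paragraph{Step 2 (blocks).}
\emph{Case 1: $n_1\ell(m_1,\epsilon)\ge C_2\log p$.}
Split the fourth part into blocks of $g=\lceil h/m_1\rceil$ subjects, discarding the remainder. The Gram matrix of a block is $\bG=\sum_i\bY^{(i)}\bY^{(i)\top}$, summed over its subjects.

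\emph{Case 2: otherwise.}
Fix $k_0=\lfloor m_1/h\rfloor$ disjoint sets $I\subset[m_1]$ of size $h$. A block is now a pair $(i,I)$, so each part has $k=n_1k_0$ blocks. Let $\mathcal W$ be the finite set of $m_1\times m_1$ matrices with entries in $p^{-4}\mathbb Z$ and singular values in $[1/2,2]$. Match each subject $i$ of the second part with a distinct subject $i'$ of the third part. Call $\bW\in\mathcal W$ \emph{admissible} if, for every row $a\in[p]$,
\begin{equation}\label{eq:adm}
\|e_a^\top\bY^{(i)}\bW_I\|_2\le(1+5\epsilon)\,\|e_a^\top\bY^{(i')}\bW_I\|_2
\quad\text{for at least $(1-\phi)k$ blocks $(i,I)$}.
\end{equation}
Select the first admissible $\bW$ in a fixed order. The Gram matrix of a block $(i,I)$ of the fourth part is $\bG=\bY^{(i)}\bW_I\bW_I^\top\bY^{(i)\top}$.

\paragraph{Step 3 (medians).}
For each $(a,b)$, take the median of $G_{ab}/G_{11}$ over the blocks of the fourth part, and then the median over the $R$ batches. The result is $\hat U_{ab}$. A ratio with zero denominator is set to zero, and a batch in which a step cannot be carried out returns zero.

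\begin{remark}\normalfont\leavevmode
\begin{enumerate}
\item Discarding all but about $np$ columns follows \citet{FORW}.
\item In the true basis, different blocks are independent, so most of them have a typical norm in every row. Condition \eqref{eq:adm} is a consequence of this property that can be checked without knowing any parameter.
\end{enumerate}
\end{remark}

\subsection{Graph estimation and tuning parameters}

Let $\kappa\in(0,1)$ be the edge strength to be detected. Let $d_{\max}$ and $\Lambda$ be the bounds in Section~\ref{sec:theory}, and put
$$
\kappa_*=\min(\kappa,\sqrt\kappa/d_{\max}),\qquad \epsilon=c_1\kappa_*,\qquad \lambda=63\Lambda^7\sqrt{d_{\max}+1}\;\epsilon .
$$
Apply the routine to half of the differences to obtain $\hat\bU$. Then solve the nodewise programs of \citet{CLL11} and project the solutions:
\begin{align}
\tilde\omega_a&\in\argmin\{\|\omega\|_1:\|\hat\bU\omega-e_a\|_\infty\le\lambda\},\qquad a\in[p],\label{eq:clime}\\
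\bTheta&\in\argmin\Big\{\max_a\|\bTheta e_a-\tilde\omega_a\|_2:\ \Lambda^{-1}\bI\preceq\bTheta\preceq\Lambda\bI\Big\}.\label{eq:proj}
\end{align}
Set $\tilde\omega_a=0$ if \eqref{eq:clime} is infeasible.

Next, apply the routine to the matrices $\bTheta\bX^{(i)}$ from the other half, and call the output $\hat\bU'$. Using a bias correction of the type studied by \citet{JG15}, define
$$
\hat\bOmega=2\bTheta-\Theta_{11}\hat\bU',\qquad
\hat\rho_{ab}=-\frac{\hat\omega_{ab}}{\sqrt{\hat\omega_{aa}\hat\omega_{bb}}},\qquad
\hat E=\{(a,b):a\ne b,\ |\hat\rho_{ab}|>\kappa/2\}.
$$
We set $\hat\rho_{ab}=0$ if a diagonal entry is not positive. The constants $R,c_0,c_1,C_1,C_2$ are chosen in the proof.

\section{Theoretical results}\label{sec:theory}

The first assumption replaces normality.

\begin{assumption}[Moments]\label{as:mom}
For some $\nu>2$ and $K\ge1$, every entry of $\bZ$ satisfies $\E|Z_{kl}|^\nu\le K$.
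\end{assumption}

The other two concern only the row covariance. The degree bound may grow with the dimensions.

\begin{assumption}[Maximum degree]\label{as:deg}
Every node of $E_U$ has at most $d_{\max}\ge1$ neighbors.
\end{assumption}

\begin{assumption}[Condition number]\label{as:eig}
$\lambda_{\max}(\bU)\le\Lambda\,\lambda_{\min}(\bU)$.
\end{assumption}

\begin{theorem}[Support recovery]\label{thm:upper}
Suppose Assumptions \ref{as:mom}--\ref{as:eig} hold in setting (V1) or (V2), and fix $\beta\ge1$. There are tuning constants and a constant $C$, depending only on $(\nu,K,\Lambda,\beta)$, with the following property. Let $\kappa\in(0,1)$ and $\delta\in[p^{-\beta},1/2]$, and assume
\begin{enumerate}
\item[(a)] $nm\,\kappa_*^{\bt}\ge C\log p$,
\item[(b)] $n\log(1+m\kappa_*^{\tau})\ge C\log\{\min(p,q)/\delta\}$,
\item[(c)] $n\ge C$.
\end{enumerate}
Then, with probability at least $1-\delta$, we have $\max_{a\ne b}|\hat\rho_{ab}-\rho_{ab}|<\kappa/2$, and therefore:
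\begin{itemize}
\item[(i)] No false inclusions: $\hat E\subset E_U$.
\item[(ii)] No false exclusions: $\hat E$ contains every edge with $|\rho_{ab}|\ge\kappa$.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:upper}, uses an asymmetry. Heavy tails can make a sum of squares much too large, but they rarely make it too small. As a result, it is enough to control the diagonal entries of the block Gram matrices from above. Lemma~\ref{lem:transfer} provides this control for the selected basis, although the rows are dependent and have only $\nu$ moments.

For the converse, fix setting (V1) or (V2). Let $\mathcal P$ be the class of models in that setting which satisfy Assumptions \ref{as:mom}--\ref{as:eig} and have $|\rho_{ab}|\ge\kappa$ on every edge. Write $\mathcal R_n=\inf_{\hat E}\sup_{\mathcal P}\PP(\hat E\ne E_U)$, where the infimum is over all estimators.

\begin{theorem}[Lower bound]\label{thm:lower}
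For each $\nu>2$ there are $K_0,c>0$, depending only on $\nu$, such that the following holds for $K\ge K_0$, $\Lambda\ge2$ and $\kappa\le1/4$. If
$$
nm\,\kappa^{\bt}\le c\log p\qquad\text{or}\qquad n\log(1+m\kappa^\tau)\le c\log\min(p,q),
$$
then $\mathcal R_n\ge1/4$. Moreover, in setting (V1) with $\nu\le4$, we have $\mathcal R_1\ge1/64$ for all $p$ and $q$.
\end{theorem}

The two theorems match when $d_{\max}$ is bounded. They also match when $d_{\max}\le\kappa^{-1/2}$, since then $\kappa_*=\kappa$. For $q\le p$ the answer has a closed form.

\begin{corollary}\label{cor}
Let $K,\Lambda,\kappa$ be as in Theorem~\ref{thm:lower}, and let $q\le p$ and $d_{\max}\le\kappa^{-1/2}$. The smallest $n$ with $\mathcal R_n\le1/5$ satisfies
$$
n^*\asymp1+\frac{\log p}{q\kappa^{\bt}}+\frac{\log q}{\log(2+q\kappa^\tau)},
$$
with constants depending only on $(\nu,K,\Lambda)$.
\end{corollary}

\begin{proof}
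Here $m=q$, and the lower bound is immediate from Theorem~\ref{thm:lower}. For the upper bound, apply Theorem~\ref{thm:upper} with $\beta=3$, $\delta=1/5$ and $n$ a large multiple of the right side. Conditions (a) and (c) are clear. If $q\kappa^\tau\le1$, then (b) follows from $\log(1+q\kappa^\tau)\ge q\kappa^{\bt}/2$. Otherwise it follows from $\log(1+q\kappa^\tau)\ge\frac12\log(2+q\kappa^\tau)$.
\end{proof}

We record four consequences for bounded $d_{\max}$.
\begin{enumerate}
\item \emph{Comparison with \citet{SLP25}.} Their assumptions are a special case of (V2) with $\nu=4$. If $n\gtrsim\log p$, then (b) and (c) follow from (a), with $\delta=p^{-\beta}$, and Case 1 of Step 2 applies. Thus, up to constants, a polynomial-time estimator attains their threshold $\sqrt{\log p/(nq)}$ without normality, incoherence, a known mean, or the second condition in \eqref{eq:old}. If $q\le np$, no condition on $\bV$ is needed either. Assertion (ii) also holds in the presence of weaker edges.

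\item \emph{A bounded number of subjects.} Fix $\kappa$ and any $\nu>2$. A sufficiently large constant $n$ gives exact recovery with probability tending to one as $p\to\infty$, provided that $q\gtrsim\log p$. Hence $p$ may be exponential in the total number of observed columns, as it may be for independent Gaussian vectors.

\item \emph{More than four moments.} If $\nu>4$, then $\bt=2$ and $\tau<2$. When $m\kappa^2>1$ we have $m\kappa^\tau\ge m^{1-\tau/2}$, so (b) follows from (c) for fixed $\delta$. When $m\kappa^2\le1$ it follows from (a). The requirements reduce to $n\ge C$ and the Gaussian condition $nm\kappa^2\gtrsim\log p$. This covers sub-Gaussian entries.

\item \emph{At most four moments.} For $\nu\le4$, condition (b) is a separate constraint. For example, let $p=q$ and $q\kappa^2=\log p$. Then $n^*\asymp\log p/\log\log p$ for $\nu=4$, whereas $n^*\asymp1$ for every $\nu>4$. The last term in Corollary~\ref{cor} is always $O(\log(1/\kappa))$, however large $p$ is.
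\end{enumerate}

\section{Discussion}\label{sec:disc}

We have found, up to constants, the number of subjects needed for exact graph recovery at every moment order above two, with or without information on the column covariance. Heavy tails have two distinct costs. The first is a larger power of $1/\kappa$ when $\nu<4$. The second is condition (b), in which additional columns help only logarithmically.

The results are theoretical. The constants are large, the tuning uses $(\nu,K,\Lambda,d_{\max},\kappa)$, and we report no numerical study. Our estimator differs from the lasso procedure of \citet{SLP25}, about which we make no new claim. In Case 2 the search runs over $p^{O(q^2)}$ matrices. Under the conditions of Theorem~\ref{thm:upper}, this case arises only when $n\lesssim\log p$ and $q$ is below a small power of $p$. We do not know whether a polynomial-time method attains the minimax sample size there.

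Three further questions remain open. We do not claim optimal dependence on the degree when $d_{\max}\gg\kappa^{-1/2}$. We have kept the bound on the condition number of $\bU$. Finally, the lower bounds let different latent rows have different distributions, so identically distributed entries could permit a smaller sample size.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Differencing replaces $K$ by at most $2^{\nu/2}K$. We may therefore assume that $\bM=\boldsymbol0$ and that the latent entries are symmetric. By moving a scalar from $\bA$ to $\bB$, we also assume $u_{11}=1$. The eigenvalues of $\bU$ and $\bOmega$ then lie in $[1/\Lambda,\Lambda]$.

Unnumbered constants $c,C$ depend only on $(\nu,K,\Lambda,\beta)$, and not on the choice of $C_1,C_2,C_3$. These three constants are taken large, in that order. We fix
$$
j_0=\lceil2+8/(\nu-2)\rceil,\qquad R=6j_0+2\lceil2\bt\beta\rceil,
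$$
and take $c_0$ from Lemma~\ref{lem:white}.

\begin{proposition}\label{prop}
Under Assumptions \ref{as:mom} and \ref{as:eig}, the constants $C_1,C_2,C_3$ can be chosen so that the following holds. If $\epsilon\le1/10$, $\delta\in[p^{-\beta},1/2]$ and
\begin{equation}\label{eq:cond}
n_1\ge C_3,\qquad n_1m_1\epsilon^{\bt}\ge C_3\log p,\qquad n_1\ell(m_1,\epsilon)\ge C_3\log\{\min(p,q)/\delta\},
\end{equation}
then $\|\hat\bU-\bU/u_{11}\|_{\max}\le63\Lambda\epsilon$ with probability at least $1-\delta/2$.
\end{proposition}

\subsection{Reduction to Proposition \ref{prop}}

Both calls of the routine use the constants of Proposition~\ref{prop} with $\Lambda^6$ in place of $\Lambda$. We have $n_1\ge cn$ and $m_1\ge cm$, and concavity gives
\begin{equation}\label{eq:scale}
\ell(tr,t\epsilon)\ge t^{1+\bt}\ell(r,\epsilon),\qquad0<t\le1.
\end{equation}
Also $\log\{\min(p,q)/\delta\}\le(1+\beta)\log p$. Hence (a)--(c) imply \eqref{eq:cond} when the constant in the theorem is large in terms of $c_1$ and $C_3$.

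Given the first half of the data, the matrices $\bTheta\bX^{(i)}$ follow \eqref{eq:model} with row covariance $\bU'=\bTheta\bU\bTheta$. Its eigenvalues lie in $[\Lambda^{-3},\Lambda^3]$. Thus, with probability at least $1-\delta$,
$$
\|\hat\bU-\bU\|_{\max}\le\epsilon',\qquad\|\hat\bU'-\bU'/u'_{11}\|_{\max}\le\epsilon',\qquad\text{where }\epsilon'=63\Lambda^6\epsilon.
$$
We work on this event.

Let $s=d_{\max}+1$ and $\omega_a=\bOmega e_a$. Since $\|\omega_a\|_1\le\Lambda\sqrt s$ and $\lambda=\Lambda\sqrt s\,\epsilon'$, the vector $\omega_a$ is feasible in \eqref{eq:clime}. So $\|\tilde\omega_a\|_1\le\|\omega_a\|_1$, and $v=\tilde\omega_a-\omega_a$ satisfies $\|\bU v\|_\infty\le2\lambda$ and $\|v\|_1\le2\sqrt s\|v\|_2$. Therefore
$$
\|v\|_2^2/\Lambda\le v^\top\bU v\le4\lambda\sqrt s\|v\|_2 .
$$
Since $\bOmega$ is feasible in \eqref{eq:proj}, we obtain
$$
\max_a\|(\bTheta-\bOmega)e_a\|_2\le\eta:=8\Lambda^2s\epsilon'.
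$$

Put $\zeta=\Theta_{11}/u'_{11}\in[\Lambda^{-4},\Lambda^4]$. From $u'_{11}-\Theta_{11}=e_1^\top\bTheta\bU(\bTheta-\bOmega)e_1$ we get $|\zeta^{-1}-1|\le\Lambda^3\eta$. Each column of $\bE=\bTheta-\zeta^{-1}\bOmega$ therefore has length at most $2\Lambda^4\eta$. The identity
$$
2\bTheta-\zeta\bU'=\zeta^{-1}\bOmega-\zeta\bE\bU\bE
$$
now gives
$$
\|\hat\bOmega-\zeta^{-1}\bOmega\|_{\max}\le\Lambda\epsilon'+4\Lambda^{13}\eta^2\le C(\epsilon+d_{\max}^2\epsilon^2)\le2Cc_1\kappa .
$$
The matrix $\zeta^{-1}\bOmega$ has the same partial correlations as $\bOmega$, and its diagonal entries are at least $\Lambda^{-5}$. A small $c_1\le1/10$ thus gives $|\hat\rho_{ab}-\rho_{ab}|<\kappa/2$ for all $a\ne b$. Assertions (i) and (ii) follow. \qed

\subsection{Proof of Proposition \ref{prop}}

Call a random variable an \emph{$r$-form} if it equals $z^\top\bQ z$, where $\bQ\succeq0$ is fixed, $\tr\bQ=1$, $\|\bQ\|_2\le1/r$, and $z$ has independent symmetric coordinates with variance one and $\E|z_k|^\nu\le K$. Lemma~\ref{lem:form} bounds the tails of $r$-forms.

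We call certain batches \emph{defective}, and we show in each case that
\begin{equation}\label{eq:defect}
\PP(\text{a given batch is defective})\le2^{-R-2}p^{-1/(2\bt)}.
\end{equation}
The batches are independent. So, with probability at least $1-p^{-\beta}/4\ge1-\delta/4$, fewer than $\lceil2\bt\beta\rceil$ of them are defective.

\subsubsection*{Good blocks}

Fix a batch and condition on its first part. By Lemma~\ref{lem:white}, outside an event of probability $C(n_1p)^{-1/\bt}$,
\begin{equation}\label{eq:L}
\bY^{(i)}=\bA\bZ^{(i)}\bL,\qquad\|\bL\|_F^2\ge\frac{m_1}{12\Lambda}\|\bL\|_2^2 .
\end{equation}
We have dropped a common positive scalar, which does not affect Steps 2 and 3. If Step 1 is skipped, \eqref{eq:L} holds with $\bL=\bB^\top$ by (V2).

In Case 2, condition also on the second and third parts. Each block of the fourth part then has $\E\bG=\gamma\bU$, where $\gamma=g\|\bL\|_F^2$ in Case 1 and $\gamma=\|\bL\bW_I\|_F^2$ in Case 2. For $v\ne0$, set
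$$
f(v)=\frac{v^\top\bG v}{\gamma\,v^\top\bU v}.
$$
Call a block \emph{good for $(a,b)$} if
$$
f(v)\ge1-\epsilon\ \text{ for }v\in\{e_1,e_a+e_b,e_a-e_b\}\setminus\{0\},\qquad
f(v)\le1+27\epsilon\ \text{ for }v\in\{e_1,e_a,e_b\}.
$$
For a good block, write $\bE=\bG/\gamma-\bU$. Then, for both signs,
$$
\pm2E_{ab}=(e_a\pm e_b)^\top\bE(e_a\pm e_b)-E_{aa}-E_{bb}\ge-29\epsilon(u_{aa}+u_{bb}).
$$
Hence $|E_{ab}|\le29\Lambda\epsilon$, and
\begin{equation}\label{eq:good}
|G_{ab}/G_{11}-u_{ab}|\le\frac{29\Lambda\epsilon+27\Lambda\epsilon}{1-\epsilon}\le63\Lambda\epsilon .
\end{equation}
It remains to show that, for every $(a,b)$, more than half of the batches have more than half of their blocks good.

\subsubsection*{Case 1}

By \eqref{eq:L}, $f(v)$ is a $gm_1/(12\Lambda)$-form. Put $\ell_g=\ell(gm_1,\epsilon)\ge\log(1+C_1)$. Lemma~\ref{lem:form}(iii) and \eqref{eq:scale} show that a block fails to be good for $(a,b)$ with probability at most $Ce^{-c\ell_g}$. For large $C_1$ this is at most $\frac14e^{-c\ell_g/2}$. The $k=\lfloor n_1/g\rfloor$ blocks are independent, so at least half of them fail with probability at most $e^{-ck\ell_g/4}$.

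If $g=1$, then $k\ell_g\ge C_2\log p$. If $g>1$, then $g\le4C_1/(m_1\epsilon^{\bt})$, which gives $k\ell_g\ge k\ge C_2\log p/(8C_1)$ for large $C_2$.

Call the batch defective if \eqref{eq:L} fails, or if at least half of the blocks fail for some $(a,b)$. A union bound gives \eqref{eq:defect} for large $C_2$ and $C_3$. Together with \eqref{eq:good}, this proves the proposition in Case 1.

\subsubsection*{Case 2: preliminary bounds}

Now $n_1\ell(m_1,\epsilon)<C_2\log p$. By \eqref{eq:cond}, $C_3\log\min(p,q)<C_2\log p$. For large $C_3$ we conclude that $q\le p^{1/(4\bt)}$, that Step 1 is not skipped, and that $m_1=q$.

Write $x=q\epsilon^{\bt}$ and $\ell=\ell(q,\epsilon)$, so that $\log(1+x)\le\ell\le x$. Again by \eqref{eq:cond}, $x/\log(1+x)>C_3/C_2$. Increasing $C_3$ therefore makes $x$, $\ell$ and $p$ as large as we wish. In particular,
\begin{equation}\label{eq:sizes}
k_0\ge\frac{x}{4C_1},\qquad k\ge\frac{C_3\log p}{4C_1},\qquad n_1\le C_2\log p,\qquad\log p\le n_1q\le p/2 .
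\end{equation}

By Lemma~\ref{lem:white}, outside an event of probability $Cn_1^{-1/\bt}p^{-1/(2\bt)}$,
\begin{equation}\label{eq:L2}
\tfrac23\bI\preceq\bL\bL^\top\preceq2\bI .
\end{equation}
Fix such an $\bL$. For each $\bW\in\mathcal W$, the squared singular values of $\bL\bW$ lie in $[1/6,8]$. Thus $\gamma\ge h/6$ and $\sum_I\bL\bW_I\bW_I^\top\bL^\top\preceq8\bI$. For fixed $\bW$ and $v$, it follows that
\begin{equation}\label{eq:avg}
\text{the average of $f(v)$ over any fixed set $\mathcal J$ of blocks is an $(h|\mathcal J|/48)$-form.}
\end{equation}

Suppose that at least $\phi k$ blocks have $f(v)<1-\epsilon$. Then some such average with $|\mathcal J|\ge\phi k$ is below $1-\epsilon$. Lemma~\ref{lem:form}(i) and a union bound over $\mathcal J$ give, for large $C_1$,
\begin{equation}\label{eq:low}
\PP\{\text{at least $\phi k$ blocks have }f(v)<1-\epsilon\}\le2^ke^{-cC_1k}\le2^{-k}.
\end{equation}

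\subsubsection*{Case 2: existence of an admissible matrix}

Round the entries of $\bL^{-1}$ to $p^{-4}\mathbb Z$, and call the result $\bW^*$. Then $\|\bW^*-\bL^{-1}\|_2\le p^{-3}$, so $\bW^*\in\mathcal W$ and $\|\bL\bW^*-\bI\|_2\le2p^{-3}$.

Let $\bar\bA=\diag(u_{aa}^{-1/2})\bA$. Its rows have unit length, and $\|\bar\bA\|_2^2\le\Lambda$. Let $\xi_a^{(i)}$ be the $a$-th row of $\bar\bA\bZ^{(i)}$, and let $\xi_{a,I}^{(i)}$ be its restriction to $I$. By Markov's inequality and \eqref{eq:sizes}, with probability at least $1-p^{-2}$, the second and third parts satisfy $\sum_i\|\bZ^{(i)}\|_F^2\le p^4$. On that event, for all their rows and blocks,
$$
\big|\,\|\xi_a^{(i)}\bL\bW^*_I\|_2-\|\xi_{a,I}^{(i)}\|_2\big|\le2/p\le\epsilon\sqrt h .
$$

Suppose that $\|\xi_{a,I}^{(i)}\|_2^2/h$ and $\|\xi_{a,I}^{(i')}\|_2^2/h$ both lie in $[1-\epsilon,1+\epsilon]$. Then the inequality in \eqref{eq:adm} holds for $\bW^*$ at $(i,I)$, because $(1+2\epsilon)/(1-2\epsilon)\le1+5\epsilon$. Both variables are $h$-forms. By Lemma~\ref{lem:form}(ii), the supposition fails with probability at most $CC_1^{-1/\bt}$.

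For fixed $a$, these failures are independent across blocks, since they involve disjoint columns of the latent matrices. So at least $\phi k$ of them occur with probability at most $2^k(CC_1^{-1/\bt})^{\phi k}\le2^{-k}$. Therefore $\bW^*$ is admissible with probability at least $1-p^{-2}-p2^{-k}$.

Call the batch defective if \eqref{eq:L2} fails, if no matrix is admissible, or if the event in \eqref{eq:low} occurs in the fourth part for the selected $\bW$ and some nonzero $v$ of the form $e_1$ or $e_a\pm e_b$. The fourth part is independent of $(\bL,\bW)$. The preceding bounds and \eqref{eq:sizes} thus give \eqref{eq:defect} for large $C_3$.

\subsubsection*{Case 2: upper bounds for the diagonal}

Say that row $a$ is \emph{inflated} in a batch if \eqref{eq:L2} holds, an admissible matrix exists, and more than $3\phi k$ blocks of the fourth part have $f(e_a)>1+27\epsilon$. Let $\mu_a$ be the probability of this event. We bound $\max_a\mu_a$ and $\sum_a\mu_a^{j_0}$ separately.

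\begin{fact}\label{fact:one}
Fix $\bL$ satisfying \eqref{eq:L2}, a matrix $\bW\in\mathcal W$ and a row $a$. In a part of $n_1$ new subjects, the probability that more than $2\phi k$ blocks have $f(e_a)>1+\epsilon$ is at most $\mu:=\exp(-cn_1\ell/C_1)\le1/2$. In particular, $\mu_a\le\mu$.
\end{fact}

\begin{proof}
Consider the $k_0$ blocks of one subject. By \eqref{eq:avg} and Lemma~\ref{lem:form}(i), a nonempty set $\mathcal J$ of them satisfies
$$
\sum_{\mathcal J}f(e_a)\ge|\mathcal J|-\epsilon\phi k_0/2
$$
except with probability $\exp\{-ch|\mathcal J|(\epsilon k_0/|\mathcal J|)^{\bt}\}\le e^{-cC_1k_0}$. So the inequality holds for all $\mathcal J$ except with probability $2^{-k_0}$. By Lemma~\ref{lem:form}(iii), the sum over all $k_0$ blocks is at most $k_0(1+\epsilon\phi/2)$, except with probability $Ce^{-c\ell}$.

When both properties hold, take $\mathcal J$ to be the set of blocks with $f(e_a)\le1+\epsilon$. Subtracting the two inequalities shows that at most $\phi k_0$ blocks have $f(e_a)>1+\epsilon$. By \eqref{eq:sizes}, a subject violates this conclusion with probability at most $Ce^{-c\ell/C_1}$. At least $\phi n_1$ subjects do so with probability at most $2^{n_1}(Ce^{-c\ell/C_1})^{\phi n_1}$. Since $\ell$ is large, the claim follows with a smaller $c$.
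\end{proof}

\begin{fact}\label{fact:sum}
$\sum_{a=1}^p\mu_a^{j_0}\le C(n_1q)^{4j_0}$.
\end{fact}

\begin{proof}
By Jensen's inequality, it is enough to prove the bound conditionally on an $\bL$ satisfying \eqref{eq:L2}. Let $N=2n_1q$. Form $\bZ\in\R^{p\times N}$ by placing the latent matrices of the second and third parts side by side. Form $\bZ'$ in the same way from the fourth part and an independent auxiliary part, which is used only in this proof.

For $\bW\in\mathcal W$, let $\mathcal C_{\bW}\subset\R^N$ be the closed set of concatenated row vectors $(\xi^{(i)},\xi^{(i')})$ such that
$$
\|\xi^{(i)}\bL\bW_I\|_2\le(1+5\epsilon)\|\xi^{(i')}\bL\bW_I\|_2\quad\text{for at least $(1-\phi)k$ blocks}.
$$
A matrix $\bW$ is admissible exactly when all rows of $\bar\bA\bZ$ lie in $\mathcal C_{\bW}$. Let $w(\bZ)$ be the selected matrix. If there is none, let $w(\bZ)$ be an extra symbol, to which we attach the set $\R^N$. The map $w$ takes at most $(4p^4+1)^{q^2}+1\le e^H$ values, where $H=8q^2\log p\le8n_1q^3$.

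Let $\pi_a$ be the probability that row $a$ of $\bar\bA\bZ'$ is at distance more than one from $\mathcal C_{w(\bZ)}$. Lemma~\ref{lem:transfer} gives $\sum_a\pi_a^{j_0}\le C(n_1q)^{4j_0}$. We finish by showing that $\mu_a\le2\pi_a$.

For each block, $\sqrt{f(e_a)}$ is a Lipschitz function of that row, with constant $\sqrt{48/h}\le\epsilon$. Suppose the row is within distance one of $\mathcal C_{\bW}$. Suppose also that at most $2\phi k$ auxiliary blocks have $f(e_a)>1+\epsilon$. Then all but $3\phi k$ blocks of the fourth part satisfy
$$
\sqrt{f(e_a)}\le(1+5\epsilon)(1+2\epsilon)+\epsilon\le1+9\epsilon .
$$
Since $(1+9\epsilon)^2\le1+27\epsilon$, row $a$ is not inflated. By Fact~\ref{fact:one}, the condition on the auxiliary part has probability at least $1/2$ given all the actual data. Hence $\pi_a\ge\mu_a/2$.
\end{proof}

\subsubsection*{Combining the bounds}

By independence of the batches and the two facts, the probability that some row is inflated in more than $j_0$ batches is at most
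$$
2^R\sum_a\mu_a^{j_0+1}\le C(n_1q)^{4j_0}\exp(-cn_1\ell/C_1).
$$
By \eqref{eq:cond} and $\ell\ge1$, we have $n_1\ell\ge n_1/2+(C_3/2)\log(q/\delta)$. The right side is therefore at most $\delta/4$ for large $C_3$.

So, with probability at least $1-\delta/2$, the following holds for every $(a,b)$. Fewer than $3j_0+\lceil2\bt\beta\rceil=R/2$ batches are defective or have one of the rows $1,a,b$ inflated. In each other batch, at most $3\phi k+9\phi k<k/2$ blocks fail to be good. Now \eqref{eq:good} completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}

\subsection{Reduction to a testing problem}

Put $\theta=3\kappa\le3/4$. We use an integer $1\le r\le p/2$ and two centered laws $F_0,F_1$, which have densities and variances $\sigma_0^2,\sigma_1^2\in[1,1+\theta]$.

Let $\bY^{(i)}\in\R^{p\times q}$ have independent entries. Under $H_0$, the entries in rows $1,\dots,r$ have law $F_0$, and all other entries are $N(0,\sigma_0^2)$. Under $H_t$, for $t\in[r]$, the law in row $t$ is changed to $F_1$. Let $\bO_0$ be the orthogonal matrix that replaces each pair of rows $(t,r+t)$ by their sum and difference divided by $\sqrt2$. We observe
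$$
\bX^{(i)}=\bO_0\bY^{(i)}\bD_s\bO,\qquad\bD_s=\diag(\bI_m,s\bI_{q-m}),\quad s>0,
$$
where $\bO$ is a Haar orthogonal matrix shared by all subjects. This places a prior on $\bB$ in \eqref{eq:model}. If $m=q$, then $\bV=\bI$, so (V2) holds.

The condition number of $\bU$ is at most two. The graph is empty under $H_0$. Under $H_t$ it has the single edge $\{t,r+t\}$, with
\begin{equation}\label{eq:rho}
|\rho_{t,r+t}|=|\sigma_1^2-\sigma_0^2|/(\sigma_1^2+\sigma_0^2).
\end{equation}
Suppose that \eqref{eq:rho} is at least $\kappa$ and that the moment bound holds. Then $\mathcal R_n\ge(1-\TV)/2$, where $\TV$ is the distance between the law of the data under $H_0$ and the average of its laws under $H_1,\dots,H_r$.

It is enough to bound this distance for $q=m$. The reduction follows the idea of the lower bound of \citet{FORW}. Suppose $q>m=np$. Stack the $\bY^{(i)}$ vertically as $(\bY_1,\bY_2)$, where $\bY_1$ is $np\times np$. Since $\bO$ is Haar, the data can be generated from
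$$
\bY_1\bY_1^\top+s^2\bY_2\bY_2^\top
$$
by a Markov kernel that does not depend on the hypothesis. The law of $\bY_1\bY_1^\top$ is absolutely continuous with respect to a nonsingular Wishart law, so it has a density. Under each hypothesis it is independent of $\bY_2$. By continuity of translations in $L^1$, the law of the displayed matrix converges to that of $\bY_1\bY_1^\top$ in total variation as $s\to0$. The latter matrix is a statistic of the experiment with $m$ columns.

From now on, we therefore observe $\bY^{(i)}\bO\in\R^{p\times m}$. We use the following elementary bound.

\begin{fact}\label{fact:mix}
Let $P_0=wP_1+(1-w)P_2$ for probability laws $P_1,P_2$. Let $\bar P$ be obtained from $P_0^{\otimes r}$ by replacing a uniformly chosen factor by $P_1$. Then $\TV(P_0^{\otimes r},\bar P)\le\frac12\sqrt{(w^{-1}-1)/r}$. If $rw\le1$, then also $\TV(P_0^{\otimes r},\bar P)\le e^{-rw}$.
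\end{fact}

\begin{proof}
Reveal which factors were drawn from $P_1$, and let $J$ be their number. The likelihood ratio is $J/(rw)$, and $J\sim\mathrm{Bin}(r,w)$ under the null. The Cauchy--Schwarz inequality gives the first bound. If $rw\le1$, then $\E\{1-J/(rw)\}_+=\PP(J=0)\le e^{-rw}$.
\end{proof}

\subsection{The first condition}

We prove the claim under the weaker hypothesis $nm\kappa^{\bt}\le2c\log p$. Take $r=\lfloor p/2\rfloor$ and reveal $\bO$. Note that $(p^y-1)/r\le2y$ for $y\in[0,1]$.

If $\nu\ge4$, let $F_0=N(0,1)$ and $F_1=N(0,1+\theta)$. The $\chi^2$ divergence of the mixture from the null is
$$
\frac{(1-\theta^2)^{-nm/2}-1}{r}\le\frac{e^{nm\theta^2}-1}{r}\le\frac{p^{18c}-1}{r}\le36c .
$$

If $\nu<4$, we use a rare perturbation as in \citet{DLLO16}. Let $F_1=N(0,1)$. Let $F_0$ be the law of a standard normal variable plus an independent spike. With probability $\kappa^\tau$ the spike equals $\sqrt{\theta\kappa^{-\tau}}$ times a random sign, and otherwise it is zero. Its variance is $\theta$ and its $\nu$-th absolute moment is $3^{\nu/2}$. Fact~\ref{fact:mix} applies with $w=(1-\kappa^\tau)^{nm}\ge p^{-4c}$, so that $(w^{-1}-1)/r\le8c$.

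In both cases \eqref{eq:rho} equals $\theta/(2+\theta)\ge\kappa$, and $\TV\le1/2$ for small $c$.

\subsection{The second condition}

Let $\pi\le1/15$ and $F_1=N(0,1+\theta)$. Let $F_0$ be the law of a standard normal variable plus an independent spike. With probability $\pi/m$ the spike equals $(\theta\chi_m^2)^{1/2}$ times a random sign, and otherwise it is zero. Then $\sigma_0^2=1+\pi\theta$, and \eqref{eq:rho} equals $\theta(1-\pi)/(2+\theta+\pi\theta)\ge\kappa$. The $\nu$-th absolute moment of the spike is at most $C_\nu\pi(m\kappa^\tau)^{\nu/2-1}$. So Assumption~\ref{as:mom} holds with a constant $K_0(\nu)$ whenever
\begin{equation}\label{eq:pi}
\pi\,(m\kappa^\tau)^{\nu/2-1}\le1 .
\end{equation}

\subsubsection*{Comparison with Gaussian mixtures}

Define an ideal experiment in which each spike, after rotation, contributes an independent $N(0,\theta\bI_m)$ vector to its row. We claim that, under each hypothesis, the actual and ideal laws are within total variation distance $\Delta/2$, where
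$$
\Delta=(nr\pi)^2(\sqrt\theta+1/m).
$$

Condition on the number of spikes in each row of each subject. Their total $S$ is binomial, with $\E S(S-1)\le(nr\pi)^2$. Two spikes share a column with conditional probability at most $S(S-1)/(2m)$. If none do, the rotated spikes have uniformly distributed orthonormal directions. Their lengths are independent copies of $(\theta\chi^2_m)^{1/2}$, independent of the directions.

To realize this law, take independent $g_1,\dots,g_S\sim N(0,\bI_m)$ and apply the Gram--Schmidt procedure to obtain $o_1,\dots,o_S$. This frame is uniform and independent of the lengths $\|g_j\|_2$. The vectors $\sqrt\theta\|g_j\|_2o_j$ thus have the actual law, and the vectors $\sqrt\theta g_j$ have the ideal law. Moreover,
$$
\E\big\|g_j-\|g_j\|_2o_j\big\|_2^2\le2\sum_{l<j}\E(g_j^\top o_l)^2=2(j-1).
$$

The standard normal parts of the rows remain standard normal after rotation, and are independent of the rotated spikes. Two normal laws with identity covariance and means $\mu,\mu'$ are within total variation distance $\|\mu-\mu'\|_2/2$. Exchanging the two sets of spikes therefore costs at most
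$$
\frac{\sqrt\theta}2\sum_{j\le S}\sqrt{2(j-1)}\le\frac{\sqrt\theta}2S(S-1).
$$
Taking expectations proves the claim.

In the ideal experiment the rows are independent, and a row with exactly one spike is $N(0,(1+\theta)\bI_m)$. Fact~\ref{fact:mix} applies with
$$
w=\{\pi(1-\pi/m)^{m-1}\}^n,\qquad\{\pi(1-\pi)\}^n\le w\le\pi^n .
$$
In the actual experiment, $\TV$ exceeds its ideal value by at most $\Delta$.

\subsubsection*{Choice of the parameters}

Put $y=m\kappa^\tau$ and $p_0=\min(p,q)\le m$. The hypothesis is $(1+y)^n\le p_0^{\,c}$. If $y<1$, then $nm\kappa^{\bt}\le ny\le2c\log p$, which was treated above. Otherwise,
$$
n\le p_0^{\,c},\qquad p_0\ge2^{1/c},\qquad\kappa^\tau\le p_0^{\,c-1}.
$$
Take $\pi=y^{1-\nu/2}/15$, which satisfies \eqref{eq:pi}. Then $w\ge(\pi/2)^n\ge(1+y)^{-3\nu n}\ge p_0^{-3\nu c}$. With $r=\lceil4p_0^{3\nu c}\rceil$, the ideal distance is at most $1/4$, and
$$
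\Delta\le25\,p_0^{(6\nu+2)c}\big(2p_0^{(c-1)/(2\tau)}+p_0^{-1}\big).
$$
For $c$ small in terms of $\nu$, we have $r\le p/2$ and $\Delta\le1/4$. Hence $\TV\le1/2$ and $\mathcal R_n\ge1/4$.

\subsubsection*{One subject}

Let $n=1$ and $\nu\le4$ in setting (V1), so that $m\le p$. Take $r=\lfloor p/2\rfloor$ and $\pi=1/(8p)$, which satisfies \eqref{eq:pi}. With $\mu=r\pi\in[1/24,1/16]$, we have $15\mu/16\le rw\le\mu$ and $\Delta\le2\mu^2$. The second bound in Fact~\ref{fact:mix} gives
$$
1-\TV\ge1-e^{-rw}-\Delta\ge\tfrac{15}{16}\mu-\tfrac52\mu^2\ge\tfrac34\mu\ge\tfrac1{32}.
$$
Thus $\mathcal R_1\ge1/64$. \qed

\section{Supporting lemmas}

\subsection{Lemma \ref{lem:form}}

That lower tails of nonnegative quadratic quantities need few moments is a known principle; see \citet{Oli16}. We prove the version used above.

\begin{lemma}\label{lem:form}
Let $F=z^\top\bQ z$ be an $r$-form. With constants depending only on $(\nu,K)$,
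\begin{itemize}
\item[(i)] $\PP(F\le1-\epsilon)\le\exp(-cr\epsilon^{\bt})$ for all $\epsilon>0$;
\item[(ii)] $\E|F-1|\le Cr^{-1/\bt}$;
\item[(iii)] $\PP(|F-1|>\epsilon)\le C\exp\{-c\,\ell(r,\epsilon)\}$ for $0<\epsilon\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $z=\bD\sigma$, where $\bD=\diag(|z_k|)$ and $\sigma$ is an independent vector of random signs. A superscript $o$ means that the diagonal of a matrix is set to zero.

\emph{(i)} First let $0\preceq\bR\preceq\bI/32$, so that $\|\bR^o\|_2\le1/32$. The decoupling inequality \citep[Theorem 6.1.1]{Ver18} gives $\E e^{-\sigma^\top\bR^o\sigma}\le\E e^{-4\sigma^\top\bR^o\sigma'}$ for an independent copy $\sigma'$. Since $\cosh x\le e^{x^2/2}$, the right side can only increase when both vectors are replaced by standard Gaussian ones. It is therefore at most $\det\{\bI-16(\bR^o)^2\}^{-1/2}\le e^{16\tr\bR^2}$.

Let $\psi(x)=\min(x,1/32)$ and $\varphi=\psi-16\psi^2$. Any $\bR\succeq0$ satisfies $\bR\succeq\psi(\bR)$, so $\E e^{-\sigma^\top\bR\sigma}\le e^{-\tr\varphi(\bR)}$. Consequently, for $t>0$,
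$$
\E e^{-tF}\le\E e^{-\Phi(z)},\qquad\Phi(z)=\tr\varphi(t\bD\bQ\bD)=\tr\varphi(t\bQ^{1/2}\bD^2\bQ^{1/2}).
$$

Let $s=\min(2,\nu/2)$, which is the exponent conjugate to $\bt$. On $[0,\infty)$ the function $\varphi$ is nondecreasing and $1$-Lipschitz, and $\varphi(x)\ge x-16x^s$. The Lieb--Thirring inequality states that $\tr(\bD\bQ\bD)^s\le\tr(\bD^s\bQ^s\bD^s)$ for positive semidefinite matrices and $s\ge1$ \citep{Araki90}. Since $\tr\bQ^s\le r^{1-s}$, we get
$$
\E\Phi\ge t-16Kt^sr^{1-s}.
$$

Let $\Phi_k$ be the value of $\Phi$ when $z_k$ is replaced by zero. Restoring $z_k$ adds a positive semidefinite matrix of trace $tz_k^2Q_{kk}$ to $t\bQ^{1/2}\bD^2\bQ^{1/2}$. By monotonicity of eigenvalues, $0\le\Phi-\Phi_k\le tz_k^2Q_{kk}$. Let $\E_k$ denote expectation given $z_1,\dots,z_k$, and put $\Delta_k=\E_k(\Phi-\Phi_k)$. The martingale differences of $\Phi$ are $\Delta_k-\E_{k-1}\Delta_k$. From $e^{-x}\le1-x+x^s$ for $x\ge0$,
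$$
\E_{k-1}e^{-(\Delta_k-\E_{k-1}\Delta_k)}\le\exp(Kt^sQ_{kk}^s).
$$
Since $\sum_kQ_{kk}^s\le r^{1-s}$, it follows that $\E e^{-tF}\le\exp(-t+17Kt^sr^{1-s})$. Markov's inequality with $t=r\{\epsilon/(34K)\}^{1/(s-1)}$ gives $\PP(F\le1-\epsilon)\le e^{-t\epsilon/2}$, which is (i).

\emph{(ii)} Since $\E F=1$, we have $\E|F-1|=2\E(1-F)_+$. Now integrate (i).

\emph{(iii)} If $\nu\le4$, the claim follows from (ii) and Markov's inequality. Let $\nu>4$. We may assume $r\epsilon^2\ge1$, since otherwise $\ell(r,\epsilon)\le1$.

For independent centered variables $Y_k$ and $s\ge2$, the Fuk--Nagaev inequality \citep{Nag79} states that
$$
\PP\Big(\Big|\sum_kY_k\Big|>t\Big)\le C_st^{-s}\sum_k\E|Y_k|^s+2\exp\Big(-c_st^2\Big/\sum_k\E Y_k^2\Big).
$$
Take $s=\nu/2$. The diagonal part $\sum_kQ_{kk}(z_k^2-1)$ then exceeds $\epsilon/2$ in absolute value with probability at most $C(r\epsilon^\tau)^{1-\nu/2}+2e^{-cr\epsilon^2}$.

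The off-diagonal part is $\sigma^\top\bR\sigma$, where now $\bR=\bD\bQ^o\bD$. Put $v_k=\sum_{l\ne k}Q_{kl}^2$. Then $v_k\le r^{-2}$ and $\sum_kv_k\le r^{-1}$, so $\sum_kv_k^2\le r^{-3}$. We have $\E\|\bR\|_F^2\le1/r$. Only pairs of terms that share an index contribute to the variance of $\|\bR\|_F^2$, so this variance is at most $4K^2\sum_kv_k^2\le4K^2r^{-3}$. Next,
$$
\E\tr\bR^4=\sum_{k,l,k',l'}Q^o_{kl}Q^o_{lk'}Q^o_{k'l'}Q^o_{l'k}\,\E z_k^2z_l^2z_{k'}^2z_{l'}^2 .
$$
In a nonzero term the expectation is one, unless $k=k'$ or $l=l'$. In those cases the coefficient is nonnegative and the expectation is at most $K^2$. Hence $\E\tr\bR^4\le\tr(\bQ^o)^4+2K^2\sum_kv_k^2\le3K^2r^{-3}$.

Outside an event of probability $Cr^{-1/2}$, we therefore have $\|\bR\|_F^2\le2/r$ and $\|\bR\|_2\le r^{-5/8}$. Given such an $\bR$, the Hanson--Wright inequality \citep{RV13} yields
$$
\PP(|\sigma^\top\bR\sigma|>\epsilon/2)\le2\exp\Big\{-c\min\Big(\frac{\epsilon^2}{\|\bR\|_F^2},\frac{\epsilon}{\|\bR\|_2}\Big)\Big\}\le2e^{-cr\epsilon^2/2}+2e^{-cr^{1/8}}.
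$$
Since $r\ge r\epsilon^\tau\ge1$, the total is at most $Ce^{-cr\epsilon^2}+C(r\epsilon^\tau)^{-1/2}$. This proves (iii).
\end{proof}

\subsection{Lemma \ref{lem:white}}

\begin{lemma}\label{lem:white}
There is $c_0=c_0(\nu,K,\Lambda)>0$ such that the following holds in Step 1 when $1\le m_1\le c_0n_1p$. With probability at least $1-C(n_1p)^{-1/\bt}$, the matrix $\bS$ is invertible and $\bY^{(i)}=(n_1\tr\bU)^{-1/2}\bA\bZ^{(i)}\bL$, where $\bL$ is determined by the first part and $\|\bL\|_F^2\ge m_1\|\bL\|_2^2/12$. If $m_1=q$, then \eqref{eq:L2} holds with probability at least $1-Cq^2(n_1p)^{-1/\bt}$.
\end{lemma}

\begin{proof}
Write the first $m_1$ rows of $\bB$ as $\bV_*^{1/2}\bO^\top$, where $\bV_*\succ0$ and $\bO\in\R^{q\times m_1}$ has orthonormal columns. With $t=n_1\tr\bU$, we have $\bS=t\bV_*^{1/2}\bT\bV_*^{1/2}$, where
$$
\bT=t^{-1}\sum_i\bO^\top\bZ^{(i)\top}\bU\bZ^{(i)}\bO .
$$
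If $\bT$ is invertible, then $\bL=\sqrt t\,\bO\bV_*^{1/2}\bS^{-1/2}$ and $\bL\bL^\top=\bO\bT^{-1}\bO^\top$.

For a unit vector $x$, both $x^\top\bT x$ and $\tr\bT/m_1$ are $(n_1p/\Lambda)$-forms. By Lemma~\ref{lem:form}(ii), $\tr\bT\le3m_1/2$ except with probability $C(n_1p)^{-1/\bt}$.

The lattice $m_1^{-1/2}\mathbb Z^{m_1}$ has at most $e^{4m_1}(\sum_{j\in\mathbb Z}e^{-j^2})^{m_1}\le e^{5m_1}$ points of length at most two. For small $c_0$, Lemma~\ref{lem:form}(i) shows that all of them satisfy $y^\top\bT y\ge\|y\|_2^2/2$, except with probability $e^{-cn_1p}$.

On these two events we use random rounding, as in \citet{Liv21}. Round the coordinates of a unit vector $x$ independently and without bias to adjacent lattice values. The result $y$ has $\|y\|_2\le2$, $\E\|y\|_2^2\ge1$ and $\mathrm{Var}(y_j)\le1/(4m_1)$. Taking expectations over the rounding only,
$$
x^\top\bT x=\E\,y^\top\bT y-\sum_j\mathrm{Var}(y_j)T_{jj}\ge\tfrac12-\tfrac38=\tfrac18 .
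$$
Thus $\|\bT^{-1}\|_2\le8$ and $\tr\bT^{-1}\ge m_1^2/\tr\bT\ge2m_1/3$. This proves the first claim.

For the second claim, Lemma~\ref{lem:form}(ii) and polarization show that each entry of $\bT-\bI$ has expected absolute value at most $C(n_1p)^{-1/\bt}$. Hence $\PP(\|\bT-\bI\|_2>1/2)\le Cq^2(n_1p)^{-1/\bt}$.
\end{proof}

\subsection{Lemma \ref{lem:transfer}}

The last lemma says that a set selected to contain all rows of one sample lies close to almost all rows of a new sample. The proof combines the two-sample device of \citet{SZ20} with a sequential coupling of the type introduced by \citet{Marton96}.

\begin{lemma}\label{lem:transfer}
Let $\bZ,\bZ'\in\R^{p\times N}$ be i.i.d.\ matrices with independent entries and $\E|Z_{kl}|^\nu\le K$. Let $\bA\in\R^{p\times p}$ have rows of unit length. Let $w$ be a measurable map on $\R^{p\times N}$ with at most $e^H$ values, where $H\ge1$. Attach to each value a closed set $\mathcal C_w\subset\R^N$, and suppose that, for every matrix $\boldsymbol z$, all rows of $\bA\boldsymbol z$ lie in $\mathcal C_{w(\boldsymbol z)}$. Let $d_a$ be the Euclidean distance from row $a$ of $\bA\bZ'$ to $\mathcal C_{w(\bZ)}$, and put $\pi_a=\PP(d_a>1)$. Then, for $j_0=\lceil2+8/(\nu-2)\rceil$,
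$$
\sum_{a=1}^p\pi_a^{j_0}\le C(\nu,K)\,\|\bA\|_2^2\,(NH)^{j_0}.
$$
\end{lemma}

\begin{proof}
\emph{(1) Symmetrization.}
Take independent copies $\bZ^+,\bZ^-$ of $\bZ$ and an independent array $\sigma$ of $pN$ random signs. Put $\bar\bZ=(\bZ^++\bZ^-)/2$ and $\bD=(\bZ^+-\bZ^-)/2$. We may realize the two samples as
$$
\bZ=\bar\bZ+\sigma\circ\bD,\qquad\bZ'=\bar\bZ-\sigma\circ\bD .
$$
Given $\bZ^\pm$ and $w=w(\bZ)$, the law $\mu$ of $\sigma$ is uniform on the sign arrays that produce the value $w$. The expected Kullback--Leibler divergence of $\mu$ from the uniform law on all arrays is the conditional entropy of $w$ given $\bZ^\pm$. It is therefore at most $H$.

Enumerate the entries by a single index $i$, and let $b_i=\E_\mu(\sigma_i\mid\sigma_{<i})$. The chain rule and Pinsker's inequality give $\E\sum_ib_i^2\le2H$.

\emph{(2) Coupling.}
We construct $\sigma'\sim\mu$ close to $-\sigma$, one entry at a time. Let $b_i'$ be the conditional mean above, evaluated at $\sigma'_{<i}$. Using fresh randomness, set $\sigma_i'=\sigma_i$ with probability
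$$
u_i=\frac{\{\sigma_i(b_i+b_i')\}_+}{1+\sigma_ib_i}\in[0,1],
$$
and set $\sigma_i'=-\sigma_i$ otherwise. Given the two pasts, this is the maximal coupling of $-\sigma_i$ with a sign of mean $b_i'$. Hence $\sigma'\sim\mu$.

Treating $|b_i|\le1/2$ and $|b_i|>1/2$ separately shows that $u_i\le2(|b_i|+|b_i'|)$. Let $\E'$ denote expectation over the fresh randomness, given $(\bZ^\pm,\sigma)$. Then
$$
J:=\E'\|u\|_F^2\quad\text{satisfies}\quad\E J\le32H .
$$

Let $\chi_i=1\{\sigma'_i=\sigma_i\}$. Since $\sigma'$ produces the same value $w$, all rows of $\bA(\bar\bZ+\sigma'\circ\bD)$ lie in $\mathcal C_w$. This matrix differs from $\bA\bZ'$ by $2\bA(\chi\circ\sigma\circ\bD)$. Under $\E'$, the variables $\chi_i-u_i$ are martingale differences with variances at most $\bar u_i=\E'u_i$. Returning to double indices and writing $\chi=u+(\chi-u)$, we obtain
$$
d_a^2\le8\,\E'\|e_a^\top\bA(u\circ\sigma\circ\bD)\|_2^2+8\sum_{k,l}A_{ak}^2D_{kl}^2\bar u_{kl}.
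$$

\emph{(3) Truncation.}
For $t\ge1$, let $\bD^t$ have entries $D_{kl}1\{|D_{kl}|\le t\}$. Define
$$
P_a=\E'\|e_a^\top\bA(u\circ\sigma\circ\bD^t)\|_2^2,\qquad
Q_a=\sum_{k,l}A_{ak}^2\bar u_{kl},\qquad
T_a=\sum_{k,l}A_{ak}^2D_{kl}^21\{|D_{kl}|>t\}.
$$
Applying the Cauchy--Schwarz inequality to the entries above $t$ gives
\begin{equation}\label{eq:three}
d_a^2\le16P_a+8t^2Q_a+(16J+8)T_a .
\end{equation}
The first two terms are controlled in total over the rows:
$$
\sum_aP_a\le\|\bA\|_2^2t^2J,\qquad\sum_aQ_a^2\le N\sum_{a,k,l}A_{ak}^2\bar u_{kl}^2\le N\|\bA\|_2^2J .
$$
Let $\rho_a(t)$ be the probability that one of the first two terms in \eqref{eq:three} exceeds $1/3$. By Markov's inequality, $\sum_a\rho_a(t)\le C\|\bA\|_2^2NHt^4$.

The third term is controlled for each row. Since $\E T_a\le NKt^{2-\nu}$ and $\E(16J+8)\le520H$,
$$
\PP\{(16J+8)T_a>1/3\}\le\E\sqrt{3(16J+8)T_a}\le40\sqrt{NHK}\;t^{1-\nu/2}.
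$$
Thus $\pi_a\le\rho_a(t)+40\sqrt{NHK}\,t^{1-\nu/2}$ for every $t\ge1$.

\emph{(4) Counting rows.}
For $x\in(0,1]$, choose $t=(80\sqrt{NHK}/x)^{2/(\nu-2)}\ge1$. Then $\pi_a>x$ implies $\rho_a(t)>x/2$, so
$$
\#\{a:\pi_a>x\}\le C\|\bA\|_2^2(NH)^{1+4/(\nu-2)}x^{-1-8/(\nu-2)}.
$$
Multiplying by $j_0x^{j_0-1}$ and integrating over $(0,1]$ proves the lemma.
\end{proof}

\end{document}
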